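# Robust Linear Model Selection without Moment Conditions on the Noise Variables: A Sharp Threshold for Statistical Query Procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of at most $k$ relevant covariates among $d$ candidates, in a linear model with normal errors, when a fraction $\varepsilon$ of the cases comes from an arbitrary distribution. No moment or tail condition is placed on the remaining covariates (the *noise variables*), so every case may be outlying in some of them. Let $\kappa$ bound the condition number of the relevant covariates. Let $V$ bound their variance inflation given the noise variables, measured by Fisher information.

Suppose that $\kappa(V-1)<1$, and that $\varepsilon$ is below a constant depending only on $\kappa$ and $V$. We give a two-step procedure whose error on the relevant coefficients is of order $\sigma\sqrt{\varepsilon\log(1/\varepsilon)}$, where $\sigma$ is the error scale. It needs $O(\log d)$ cases and $O(d^2)$ sample averages, with constants that grow at least exponentially in $k$.

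Suppose instead that $\kappa(V-1)\ge1$. Then, for every $\varepsilon\in(0,1/2)$ and every $C$, there is a $k$ for which $d^C$ statistical queries of accuracy $d^{-C}$ do not suffice, in the worst case, to find even one relevant covariate. Exhaustive search tolerates a fixed fraction of contamination on both sides of this threshold.

## 1 Introduction

### 1.1 Motivation

Khan (2006) looked for model selection procedures that are both robust and scalable (see also Khan, Van Aelst and Zamar 2007). In Section 2.1 of that thesis he warned against cleaning the data by deleting cases. A case may be outlying only in covariates that will never enter the model, and such a case is a good one.

Thus, the set of outliers depends on the model. All possible subsets regression has no difficulty with this, because each robust fit looks only at its own columns. However, it requires about $d^k$ fits. The fast methods known to resist a fixed fraction of bad leverage points assume that *all* $d$ covariates are well behaved on one common set of cases.

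We ask whether this assumption can be dropped. That is, we want a procedure that needs only the relevant covariates to be well behaved, that tolerates a fraction of outliers independent of $k$, and whose cost is a fixed power of $d$.

### 1.2 Model selection strategy

We work with normal errors and Huber's contamination model, and measure cost by the number of statistical queries. We show that such a procedure exists exactly when

$$\Delta=1-\kappa(V-1)>0. \tag{1.1}$$

For uncorrelated, standardized relevant covariates, the critical variance inflation factor is therefore 2.

The following informal calculation explains this value. Let $Y=\beta^tX$ with $\|\beta\|=1$. After any adjustment for the noise variables, $Y+\beta^tX=2Y$ has variance at least $4/V$. If the adjusted response and the adjusted relevant covariates were all uncorrelated, this variance would be at most 2. When $V<2$, some correlation must therefore remain visible. Outliers cannot remove it, because they can add much variance but take away little.

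Our *sequencing* step follows such correlations to build a short list of submodels. Our *segmentation* step then chooses one of them. When (1.1) fails, we construct noise variables that allow the outliers to hide the model completely.

### 1.3 Organization of subsequent sections

Section 2 reviews related work. Section 3 defines the model and states the threshold. Section 4 presents the procedure, and Section 5 the lower bound. Section 6 concludes, and the Appendix proves two technical lemmas.

## 2 Review: scalable robust selection

**Methods based on robust correlations.** Khan (2006) inserted pairwise robust correlations into step-by-step algorithms, and noted their sensitivity to outliers of higher dimension. Chen, Caramanis and Mannor (2013) analysed trimmed inner products. Their results allow different cells to be corrupted in different columns, but the tolerated fraction is at most of order $k^{-1/2}$.

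**Methods based on filtering.** Balakrishnan, Du, Li and Singh (2017) and Liu, Shen, Li and Caramanis (2020) tolerate a fraction independent of $k$. Liu and Novikov (2024) attain error $O(\sigma\sqrt\varepsilon)$ in polynomial time from about $k^2\log(d)/\varepsilon$ cases, even with adaptively chosen outliers. They assume that the whole design has a bounded condition number, bounded third moments in every direction, and bounded coordinatewise fourth moments. Such conditions fail when gross errors are scattered over many noise variables (Alqallaf, Van Aelst, Yohai and Zamar 2009). Buhai (2025) allows ill-conditioned irrelevant columns, but no outlying cases.

**Lower bounds.** Diakonikolas, Kong and Stewart (2019) and Adil, Błasiok, Chen and Sridharan (2026) proved statistical query bounds for robust regression with normal designs. These bounds, like those of Liu and Novikov (2024), disappear once the sample size exceeds a fixed polynomial. Ours holds at every polynomial accuracy.

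**Borrowed ideas.** Iakovidis and Pensia (2026) grow candidate supports along large correlations, for sparse principal components and robust mean estimation. Our sequencing step combines this idea with Forward Stagewise (Efron, Hastie, Johnstone and Tibshirani 2004) and the disjoint-sets argument of Erdős and Rado (1960).

Our lower bound uses a hidden direction with matched moments (Diakonikolas, Kane and Stewart 2017) and periodic structure (Bruna, Regev, Song and Tang 2021). The use of a low-degree polynomial that imitates a hard function on typical inputs comes from Daniely (2016). Indexing variables by restrictions of a hidden linear map is familiar from probabilistically checkable proofs (Khot, Minzer and Safra 2017). The final counting argument is standard (Feldman et al. 2017).

## 3 The model and the threshold

We write $X_B$ for the subvector of $X$ indexed by $B$, and $\preceq$ for the positive semidefinite order. Let $\kappa\ge1$, $V\ge1$ and $0<\sigma_0\le1$.

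**Definition 3.1. (Central model)** *A distribution $G$ of $(X,Y)\in\mathbb R^d\times\mathbb R$ belongs to $\mathcal G(k,\kappa,V,\sigma_0)$ if $Y=\beta^tX+\sigma\xi$, where $\beta$ vanishes outside a nonempty set $S$ with $|S|\le k$, and the following conditions hold.*

- **A1.** *The error $\xi$ is standard normal and independent of $X$. Also, $\|\beta\|\le1$ and $\sigma_0\le\sigma\le1$.*
- **A2.** *We have $E\,X_SX_S^t\preceq\Sigma$ for a matrix $\Sigma$ with $\kappa^{-1}I\preceq\Sigma\preceq I$.*
- **A3.** *There is a score vector $U=U(X)\in\mathbb R^S$ with $E\,UU^t\preceq V\Sigma^{-1}$, such that $E\,\nabla_Sf(X)=E\,[Uf(X)]$ for every bounded measurable $f$ that is continuously differentiable in $x_S$ with bounded gradient.*

The cases are drawn independently from

$$P=(1-\varepsilon)G+\varepsilon Q,\qquad 0<\varepsilon<1/2, \tag{3.1}$$

where $Q$ is arbitrary.

Condition A3 bounds the Fisher information of $X_S$ given the noise variables $X_{S^c}$. For a centred normal design with $\Sigma=\mathrm{Cov}(X_S)$, it holds with $V=1/(1-\rho^2)$, where $\rho$ is the largest canonical correlation between $X_S$ and $X_{S^c}$. Then (1.1) becomes $\rho^2<1/(1+\kappa)$.

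Conditions A1–A3 are preserved when $X_{S^c}$ is replaced by any function of itself and of independent randomness. We only have to replace $U$ by its conditional expectation. The noise variables may therefore be contaminated in this way at any rate, without affecting $\varepsilon$. Also, if $X_S$ is normal and independent of the noise variables, then $V=1$ whatever their distribution.

We measure prediction by the truncated excess error

$$L(b)=E_G\min\{1,\ ((b-\beta)^tX)^2/\sigma^2\}.$$

**Definition 3.2. (Query procedure; Kearns 1998)** *A query procedure with tolerance $\tau$ adaptively chooses measurable functions $f:\mathbb R^{d+1}\to[-1,1]$. For each of them it receives an arbitrary number within $\tau$ of $E_Pf$. It may be randomized, and its other computations are unrestricted.*

A query may involve all $d$ covariates. Thus, this model allows reweighting of the cases, as well as the evaluation of bounded losses and robust correlations.

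**Definition 3.3. (Scalable breakdown point)** *A level $\varepsilon\in(0,1/2)$ is tolerable at $(\kappa,V)$ if there are constants $C,C'$ with the following property. For every $k$ and $\sigma_0$, and all sufficiently large $d$, some procedure with at most $d^C$ queries of tolerance $d^{-C}$ returns a vector $\hat\beta$ with at most $k$ nonzero entries such that*

$$\|\hat\beta_S-\beta_S\|\le C'\sigma$$

*with probability at least $2/3$, under every distribution (3.1) with $G\in\mathcal G(k,\kappa,V,\sigma_0)$. We let $\varepsilon^*(\kappa,V)$ be the supremum of the tolerable levels, or $0$ if there are none.*

**Theorem 3.1. (The threshold)** *If $\Delta\le0$, then $\varepsilon^*(\kappa,V)=0$. If $\Delta>0$, then, for an absolute constant $c>0$,*

$$\frac{c\,\Delta}{\kappa\log(e\kappa/\Delta)}\ \le\ \varepsilon^*(\kappa,V)\ \le\ 64\,\Delta .$$

This theorem follows from Theorems 4.1 and 5.1, as shown at the end of Section 5.

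## 4 Two-step model building below the threshold

Let

$$\bar\varepsilon=\frac{\kappa\,\varepsilon\log(1/\varepsilon)}{\Delta},\qquad N=\Big\lceil\Big(\frac{k}{\varepsilon\sigma_0}\Big)^4\Big\rceil,\qquad \tau=N^{-2k-4}.$$

**Theorem 4.1. (Scalable robust selection)** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that (3.1) holds with $G\in\mathcal G(k,\kappa,V,\sigma_0)$, that $\Delta>0$, and that $\bar\varepsilon\le c_0$. The procedure below, which is given only $k$, $\varepsilon$ and $\sigma_0$, makes $d^2N^{O(k^4)}$ queries of tolerance $\tau$. It returns a vector $\hat\beta$ with at most $k$ nonzero entries such that*

$$L(\hat\beta)\le C_0\bar\varepsilon,\qquad (\hat\beta-\beta)_S^t\,\Sigma\,(\hat\beta-\beta)_S\le C_0\,\bar\varepsilon\,\sigma^2 .$$

*If the queries are answered by averages over $n\ge N^{C_0k}\log d$ cases, then, with probability at least $1-1/d$, the same bounds hold and the procedure uses $nd^2N^{O(k^4)}$ operations.*

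In particular, every covariate with $\beta_j^2>C_0\kappa\bar\varepsilon\sigma^2$ is selected.

We take $c_0\le1/100$. Since $\Delta\le1$, we then have $\varepsilon\le\bar\varepsilon\le1/100$ and $\kappa\le1/\varepsilon$.

### 4.1 The score function

Let $\psi$ be the odd function with

$$\psi'(w)=\max\{0,\ 1+\varepsilon-\varepsilon e^{w^2/4}\}.$$

We have $0\le\psi'\le1$, and $\psi'$ vanishes beyond $T=2\sqrt{\log(1+1/\varepsilon)}$. Hence $|\psi|\le T$. This smooth Winsorization satisfies

$$\psi^2(w)+4\{1-\psi'(w)\}\le(1+\varepsilon)w^2,\qquad w\in\mathbb R. \tag{4.1}$$

Indeed, for $0\le w\le T$,

$$\psi^2(w)\le\int_0^w2s\,\psi'(s)\,ds=(1+\varepsilon)w^2-4\{1-\psi'(w)\},$$

and the left side of (4.1) is constant for $w\ge T$.

We treat the response as one more variable, $X_0=Y$. Let $\Gamma$ be the set of multiples of $1/N$ in $[-N,N]$. A *term* consists of a nonempty set $B\subset\{0,\dots,d\}$ with $|B|\le k+1$, together with a function

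$$\varphi=\psi(a^tX_B)/T,\qquad a\in\Gamma^B .$$

For functions of the data, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_P$ denote the inner product and the norm of $L^2(P)$. Sequencing queries only the inner products of pairs of terms. It extends the answers linearly to combinations of terms.

### 4.2 Sequencing

For each *level* $l=1,\dots,k+1$, put

$$\tau_l=N^{-l},\qquad M_l=N^{(k+3)(k+2-l)}.$$

**The Stagewise routine.** Its input is a term $\varphi$, a level $l$ and a dictionary of terms.

1. Set $Z=\varphi$.
2. Among the dictionary terms $\chi$ whose computed $|\langle Z,\chi\rangle|$ is at least $\tau_l$, choose greedily a maximal collection with pairwise disjoint sets.
3. If the collection has fewer than $M_l$ members, return the union $J$ of their sets.
4. Otherwise, take $M_l$ members and multiply each by the sign of its computed inner product. Let $\bar\chi$ be their average. Set $Z\leftarrow Z-(\tau_l/2)\bar\chi$, and go to Step 2.

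Thus, variation shared with many disjoint terms is subtracted. What remains points to a short list $J$ of variables.

**The sequencing algorithm.** Start with the family $\mathcal F$ of the singletons $\{0\},\dots,\{d\}$. Repeat the following round $(k+1)^2$ times.

1. Let the dictionary consist of all terms whose sets belong to $\mathcal F$.
2. Run the Stagewise routine on every dictionary term at every level.
3. For each run, with starting set $B$ and list $J$, and for each $j\in J$, add to $\mathcal F$ all nonempty subsets of $B\cup\{j\}$ of size at most $k+1$.

To analyse this algorithm, we need the following two lemmas.

**Lemma 4.1. (Stagewise residuals)** *The routine stops after at most $4/\tau_l^2$ updates. Its final residual $Z=\varphi-\sum_\chi c_\chi\chi$ and its list $J$ satisfy:*

*(a) $\|Z\|_P\le\|\varphi\|_P\le1$ and $\sum|c_\chi|\le2/\tau_l$;*

*(b) for each variable, the terms containing it have total weight $\sum|c_\chi|\le2/(\tau_lM_l)$;*

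*(c) $|J|\le(k+1)M_l$, and $|\langle Z,\chi\rangle|\le2\tau_l$ for every dictionary term whose set misses $J$.*

**Proof.** As long as $\sum|c_\chi|\le2/\tau_l$, the computed inner products have error at most $\tau(1+2/\tau_l)\le\tau_l/2$. An update then has $\langle Z,\bar\chi\rangle\ge\tau_l/2$ and $|\bar\chi|\le1$. It therefore decreases $\|Z\|_P^2$ by at least $\tau_l^2/4$, and it increases $\sum|c_\chi|$ by at most $\tau_l/2$. The bound on the number of updates and Part (a) follow by induction.

By disjointness, one update gives each variable weight at most $\tau_l/(2M_l)$. This proves (b). Part (c) follows from the maximality in Step 2. ■

**Lemma 4.2. (An omitted signal produces excess variance)** *Let $\mathcal P$ be a partition of $S\cup\{0\}$, and let $B_0$ be the block containing $0$. Let $\gamma\in\mathbb R^S$ be $\beta_S$ with its entries in $B_0$ set to zero. Suppose that $\gamma^t\Sigma\gamma\ge100\,\bar\varepsilon\sigma^2$. Then there are terms $\varphi_B$ on the blocks $B\in\mathcal P$, and weights $t_B\ge0$ with $\sum t_B^2=1$, such that*

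$$\Big\|\sum_Bt_B\varphi_B-F\Big\|_P^2\ \ge\ \sum_Bt_B^2\|\varphi_B\|_P^2+\varepsilon \tag{4.2}$$

*for every bounded measurable function $F$ of $X_{S^c}$.*

**Proof.** We first derive an information inequality. For $\zeta\in\mathbb R^S$ and $c\in\mathbb R$, let $\partial$ denote differentiation in the direction that moves $x_S$ by $\zeta$ and $y$ by $\beta_S^t\zeta+\sigma c$. Let $\Psi(x,y)$ be bounded, and continuously differentiable in $(x_S,y)$ with bounded gradient. By A3 and normal integration by parts, $E_G\,\partial\Psi=E_G[(\zeta^tU+c\xi)\Psi]$. Expanding $E_G(\Psi-\zeta^tU-c\xi)^2\ge0$, we obtain

$$E_G\Psi^2\ge2E_G\,\partial\Psi-V\zeta^t\Sigma^{-1}\zeta-c^2. \tag{4.3}$$

Put $b^2=\gamma^t\Sigma\gamma$, $g=\gamma/b$ and $\nu=\sigma/b$. Then

$$\|g\|^2\le\kappa,\qquad \|\Sigma g\|\le1,\qquad \nu^2\le1/(100\bar\varepsilon).$$

We choose $\zeta=\kappa\Sigma g$ and $c=\kappa\nu$. On the block $B_0$ we use the following linear form and scale:

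$$\ell_{B_0}=\frac\kappa b\Big(Y-\sum_{j\in B_0\cap S}\beta_jX_j\Big)=\kappa(g^tX_S+\nu\xi),\qquad s_{B_0}^2=\kappa^2(1+\nu^2).$$

On each of the other blocks we use

$$\ell_B=g_B^tX_B,\qquad s_B^2=\|g_B\|^2+\|\zeta_B\|^2 .$$

For every block, $E_G\ell_B^2\le s_B^2$ and $|\partial\ell_B|\le s_B^2$. The total $s^2=\sum s_B^2$ satisfies $1\le s^2\le\kappa^2(3+\nu^2)$. Moreover,

$$\partial\ell_{B_0}=\kappa^2(1+\nu^2),\qquad \sum_{B\ne B_0}\partial\ell_B=\kappa,\qquad \sum_{B\ne B_0}E_G\ell_B^2\le\kappa .$$

Since $\zeta^t\Sigma^{-1}\zeta=\kappa^2$, it follows that

$$\sum_B\big(2\,\partial\ell_B-E_G\ell_B^2\big)-V\zeta^t\Sigma^{-1}\zeta-c^2\ \ge\ \kappa+\kappa^2-V\kappa^2=\kappa\Delta. \tag{4.4}$$

We now pass from linear forms to terms. The coefficients of $\ell_B/s_B$ are at most $1/\sigma_0$ in absolute value. Round them to $\Gamma$, and call the resulting form $w_B$. (If $s_B=0$, take $w_B=0$; such a block contributes nothing.) Both the $L^2(G)$ norm of $w_B-\ell_B/s_B$ and the absolute value of its derivative $\partial$ are at most

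$$\delta=\kappa(k+2+\nu)/N\le\varepsilon/(10k).$$

Let $f_B=s_B\psi(w_B)$. Using $|\partial\ell_B|\le s_B^2$ and then (4.1), we have

$$\begin{aligned}
2E_G\,\partial f_B-E_Gf_B^2&\ge2\,\partial\ell_B-2\delta s_B-s_B^2\,E_G\big[2\{1-\psi'(w_B)\}+\psi^2(w_B)\big]\\
&\ge2\,\partial\ell_B-2\delta s_B-(1+\varepsilon)s_B^2E_Gw_B^2\\
&\ge2\,\partial\ell_B-E_G\ell_B^2-2\delta s_B-2\varepsilon s_B^2 .
\end{aligned}$$

Note that $2\delta\sum s_B\le\varepsilon s^2$. We apply (4.3) to $\Psi=\sum f_B-sTF$. Since $\partial F=0$, inequality (4.4) gives

$$E_G\Psi^2\ge\sum_BE_Gf_B^2+\kappa\Delta-3\varepsilon s^2 .$$

Finally, we add the contamination. We have $E_P\Psi^2\ge(1-\varepsilon)E_G\Psi^2$ and $E_Pf_B^2\le(1-\varepsilon)E_Gf_B^2+\varepsilon T^2s_B^2$. Therefore,

$$E_P\Psi^2-\sum_BE_Pf_B^2\ \ge\ 0.9\,\kappa\Delta-\varepsilon(3+T^2)s^2 .$$

Here $3+T^2\le6\log(1/\varepsilon)$, and $\varepsilon\log(1/\varepsilon)s^2\le\kappa\Delta\bar\varepsilon(3+\nu^2)\le\kappa\Delta/25$. So the right side is at least $\varepsilon T^2s^2$. Dividing by $T^2s^2$ gives (4.2), with $t_B=s_B/s$ and $\varphi_B=\psi(w_B)/T$. ■

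**Proposition 4.1. (Sequencing finds the signal)** *The final family $\mathcal F$ contains a set $B_0\subset S\cup\{0\}$ with $0\in B_0$, whose omitted coefficients $\gamma$ satisfy $\gamma^t\Sigma\gamma<100\,\bar\varepsilon\sigma^2$.*

**Proof.** Consider the maximum of $\sum|B|^2$ over all partitions of $S\cup\{0\}$ into members of $\mathcal F$. It is an integer between 1 and $(k+1)^2$, and it never decreases. Hence it is unchanged in some round.

Take a maximizing partition at the start of that round, and number its blocks so that $|B_1|\le\dots\le|B_m|$. Suppose that the block containing $0$ violates the conclusion. Then Lemma 4.2 provides terms $\varphi_l$ and weights $t_l$ on these blocks. Let $Z_l$ and $J_l$ be the output of the routine for $\varphi_l$ at level $l$ in this round.

For $i<l$, the list $J_l$ misses $B_i$. Otherwise, some $j\in B_i$ would have $B_l\cup\{j\}$ added to $\mathcal F$. Since $\mathcal F$ is closed under taking nonempty subsets, we could move $j$ from $B_i$ to $B_l$. This would increase $\sum|B|^2$.

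Now expand $Z_i$, and separate the terms that miss $J_l$ from those that meet it. By Lemma 4.1,

$$|\langle Z_l,Z_i\rangle|\le2\tau_l\Big(1+\frac2{\tau_i}\Big)+\frac{2(k+1)M_l}{\tau_iM_i}\le\frac8N,\qquad i<l .$$

Therefore,

$$\Big\|\sum t_lZ_l\Big\|_P^2\le\sum t_l^2\|\varphi_l\|_P^2+\frac{8(k+1)}N .$$

Write $\sum t_lZ_l=\sum t_l\varphi_l-F-F'$, where $F$ collects the subtracted terms whose sets miss $S\cup\{0\}$. Then $F$ is a bounded function of $X_{S^c}$. Since $\tau_lM_l\ge N^2$, Part (b) of Lemma 4.1 gives $|F'|\le2(k+1)/N$. Hence

$$\Big\|\sum t_l\varphi_l-F\Big\|_P^2\le\sum t_l^2\|\varphi_l\|_P^2+\frac{20(k+1)}N .$$

As $20(k+1)/N<\varepsilon$, this contradicts (4.2). ■

### 4.3 Segmentation

The candidates are the vectors $b$ with entries in $\Gamma$ that are supported on $B\setminus\{0\}$, for some $B\in\mathcal F$ containing $0$. Let $s$ run over $\sigma_0,2\sigma_0,4\sigma_0,\dots$, up to the first value that is at least 1. For each candidate and each $s$ we query

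$$A(b,s)=E_P\exp\{-(Y-b^tX)^2/(2s^2)\}.$$

Let $\hat s$ be the smallest scale at which some answer is at least $1/2$. We return the candidate $\hat\beta$ with the largest answer at that scale.

**Lemma 4.3. (Segmentation)** *Let $\kappa$ and $V$ be arbitrary. Suppose that some candidate $b^\circ$ has $L(b^\circ)\le\eta\le1/20$, and that $\varepsilon$ and the tolerance are at most $\eta$. Then $L(\hat\beta)\le231\eta$. Moreover, every $b\in\mathbb R^d$ satisfies*

$$\{1-L(b)\}^2\,(b-\beta)_S^t\,\Sigma\,(b-\beta)_S\le V\sigma^2L(b). \tag{4.5}$$

**Proof.** Put $w=(b-\beta)^tX$. Each answer is within $2\eta$ of the corresponding expectation under $G$. Integrating over $\xi$, this expectation equals

$$\frac{s}{\sqrt{s^2+\sigma^2}}\,\{1-L_s(b)\},\qquad L_s(b)=E_G\big[1-e^{-w^2/\{2(s^2+\sigma^2)\}}\big].$$

We always have $L_s\le L$, and $L_s\ge L/11$ when $s\le2\sigma$.

If $s\le\sigma/4$, all answers are at most $1/4+2\eta<1/2$. If $s\ge\sigma$, the answer for $b^\circ$ is at least $2^{-1/2}-3\eta>1/2$. Thus $\sigma/4<\hat s<2\sigma$, and the leading factor at $\hat s$ exceeds $1/5$. Comparing $\hat\beta$ with $b^\circ$ gives $L(\hat\beta)/11\le\eta+20\eta$.

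For (4.5), let $e=(b-\beta)_S$, and apply A3 to $f=\sigma\tanh(w/\sigma)$. Since $\tanh^2u\le\min(1,u^2)$,

$$\{1-L(b)\}\,e^t\Sigma e\le E_G[e^t\Sigma\,\nabla_Sf]=E_G[f\,e^t\Sigma U]\le\sigma\sqrt{L(b)\,V\,e^t\Sigma e}\,.\qquad ■$$

The lemma also applies when all subsets of size $k$ supply candidates. Taking $\eta=\varepsilon\le1/500$, we see that exhaustive search attains $L(\hat\beta)\le231\varepsilon$ for every $\kappa$ and $V$. The threshold in Theorem 3.1 is therefore computational.

### 4.4 Numerical complexity and proof of Theorem 4.1

Let $b^\circ$ be the restriction of $\beta$ to the set of Proposition 4.1, rounded to $\Gamma$. Then

$$E_G((b^\circ-\beta)^tX)^2\le200\,\bar\varepsilon\sigma^2+2k^2/N^2\le201\,\bar\varepsilon\sigma^2 .$$

We apply Lemma 4.3 with $\eta=201\bar\varepsilon$. For a small enough $c_0$ we have $L(\hat\beta)\le1/2$. Since $V<2$, both error bounds follow.

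In one round, each member of $\mathcal F$ carries at most $|\Gamma|^{k+1}$ terms. Each term produces $k+1$ lists of length at most $(k+1)M_1$. So $|\mathcal F|$ is multiplied by at most $N^{O(k^2)}$, and it never exceeds $dN^{O(k^4)}$. The pairs of terms, the Stagewise updates and the segmentation then account for $d^2N^{O(k^4)}$ queries and further operations.

All possible queries belong to a fixed class of $(dN)^{O(k)}$ functions bounded by 1. By Hoeffding's inequality and a union bound, all their sample averages are accurate to $\tau$ with probability at least $1-1/d$, provided that $n\ge N^{C_0k}\log d$. This completes the proof. ■

## 5 Breakdown at and above the threshold

**Theorem 5.1. (Breakdown of scalable query procedures)** *Let $\kappa\ge1$, $\varepsilon\in(0,1/2)$ and $V$ satisfy $\Delta\le\varepsilon/64$. Let $\sigma\in(0,1]$, $C\ge1$ and an even integer $q\ge2$ be given. Then there is a $k$ such that, for all large $d$, there is a finite family of distributions*

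$$P_S=(1-\varepsilon)G_S+\varepsilon Q_S,\qquad G_S\in\mathcal G(k,\kappa,V,\sigma),$$

*indexed by supports $S$ of size $k$, with the following properties.*

*(a) Under $G_S$, the error scale is $\sigma$, the nonzero coefficients equal $k^{-1/2}$, and $\mathrm{Cov}(X)\succeq I/(1+\kappa)$. For all $a\in\mathbb R^S$ and all even $j\le q$,*

$$E(a^tX_S)^j\le(j-1)!!\,(a^t\Sigma a)^{j/2}.$$

*(b) Consider any procedure that makes at most $d^C$ queries of tolerance $d^{-C}$ and returns $o(d)$ covariates. There are valid answers under which, for $S$ uniform in the family, the output contains no member of $S$ with probability tending to 1.*

Part (a) shows that the threshold does not move if the relevant covariates obey any fixed number of normal moment bounds. It also shows that the clean design is not close to singular.

The idea of the proof is as follows. Every column is a normal variable plus a shift computed from a large table of random signs. For any admissible support, the shifts add up to a polynomial in these signs. The polynomial is close to a rapidly oscillating cosine, except on a small fraction of cases that depends on the support. For the true support, the phase of the cosine is arranged so that the linear model holds. The cases on which the approximation fails are the outliers, and they remove all dependence that a few queries could detect.

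The notation introduced below is local to this section and the Appendix.

### 5.1 Two lemmas on random signs

Let $K=2^m$. Let $w=(w_v)$ be independent random signs indexed by $v\in\mathbb F_2^m$, and put

$$x(w)=K^{-1/2}\sum_vw_v,\qquad w^T=\prod_{v\in T}w_v .$$

The *rank* of $T\subset\mathbb F_2^m$ is the dimension of its span. For a $2\pi$-periodic function $F$, we write $\bar F$ for its mean over a period.

**Lemma 5.1. (Hiding a periodic function)** *Consider a uniformly bounded and uniformly Lipschitz family of $2\pi$-periodic functions, and let $\eta>0$. For all large integers $r$, with $\omega=3\sqrt r$, and all $m\ge m_0(r)$, each $F$ in the family has an approximation $\tilde F(w)$ such that*

$$|\tilde F(w)-F(\omega x(w))|\le\eta,\qquad E\tilde F=\bar F,$$

*and $E[\tilde F\,w^T]=0$ for every nonempty $T$ of rank less than $r$. The function $\tilde F$ depends linearly on finitely many Fourier coefficients of $F$.*

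**Lemma 5.2. (Sharing a polynomial)** *Let $\Pi$ be a polynomial of degree at most $t$. Let $D>t$, and let $m$ be large enough that $\prod_{i<t}(1-i/K)\ge1/2$. Let $\mathcal A$ be the set of the $k=2^{mD}$ linear maps $A:\mathbb F_2^D\to\mathbb F_2^m$. There are functions $f_A$ of $(w_{Ae})_{e\in\mathbb F_2^D}$ such that*

$$\frac1k\sum_Af_A=\Pi(x(w)).$$

*Moreover, if $q\ge2$ and $\sum_Aa_A=0$, then*

$$\Big\|k^{-1/2}\sum_Aa_Af_A\Big\|_q\le(q-1)^{t/2}\,2^{\,t+1-D/2}\,\|\Pi(x(w))\|_2\,\|a\|. \tag{5.1}$$

Here $\|\cdot\|_q$ is the $L^q$ norm. Both lemmas are proved in the Appendix.

### 5.2 Proof of Theorem 5.1

**A normal template.** Put

$$\lambda=\frac1\kappa,\quad \theta=\frac{\varepsilon}{16\kappa},\quad V_1=1+\lambda-\frac\theta2,\quad V_2=1+\lambda-\frac\theta4,\quad \rho=\sqrt{V_1/V_2}<1 .$$

The assumption $\Delta\le\varepsilon/64$ means that $V\ge V_2$. We construct the data with error scale $\sigma'=\sigma/\rho$, and multiply $(X,Y)$ by $\rho$ at the end.

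Let $(H,W)$ be centred normal, with $\mathrm{Var}\,H=1-\theta$, $\mathrm{Var}\,W=\lambda$ and $\mathrm{Cov}(H,W)=\theta$. Let $M=W-H$ and $Y=W+\sigma'\xi$. We write $p$ for the densities of this template. Then

$$v_0=\mathrm{Var}(H\mid M)=\frac{(1-\theta)\lambda-\theta^2}{1+\lambda-3\theta},\qquad \frac\lambda{v_0}\le V_1. \tag{5.2}$$

The inequality holds because $\kappa\theta\le1/32$ and $V_1(1-33\theta/32)\ge1+\lambda-3\theta$.

Let $p_0(H,Y)$ be the density of independent centred normal variables with variances $1$ and $\lambda+\sigma'^2+\theta$. Its covariance matrix exceeds that of the template pair $(H,Y)$ by $\theta(1,-1)^t(1,-1)$. Comparing determinants, we have

$$\frac{p(H,Y)}{p_0(H,Y)}\le\Big(\frac{1+\kappa\theta}{1-\theta-\kappa\theta^2}\Big)^{1/2}\le1+\frac\varepsilon{10}. \tag{5.3}$$

The conditional density of $M$ given $(H,Y)$ is $\phi(M-\mu)$, where $\mu=\mu(H,Y)$ is linear and $\phi$ is a fixed nondegenerate normal density. Let $p_M$ be the marginal density of $M$.

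**Choice of constants.** Choose $\eta\in(0,\varepsilon/10]$ such that $(1-\eta)^{-1/2}+\eta\le1/\rho$. Choose $R$ such that $\Pr(|M|\le R)\Pr(|Z|\le R)>1-\eta$, where $Z$ is standard normal. For a large integer $r$, put

$$\omega=3\sqrt r,\qquad t=\lceil6R\omega\rceil,\qquad D=\lceil r^{3/4}\rceil .$$

Let $\Pi$ be the Taylor polynomial of degree $t$ of $R\cos\omega x$. Then

$$|\Pi(x)-R\cos\omega x|\le R\,2^{-t}\quad\text{for }|x|\le R,\qquad \|\Pi(x(w))\|_2\le R(3\omega)^t. \tag{5.4}$$

The second bound follows term by term from $E\,x(w)^{2l}\le(2l-1)!!$. Define

$$g(x)=\pi R\,|\sin\omega x|\,p_M(R\cos\omega x)\,I(|x|\le R),\qquad F_\mu(\alpha)=\pi R\,|\sin\alpha|\,\phi(R\cos\alpha-\mu).$$

The function $g$ is bounded independently of $r$. The functions $F_\mu$, $\mu\in\mathbb R$, are uniformly bounded and uniformly Lipschitz, and $\bar F_\mu=\int_{-R}^R\phi(y-\mu)\,dy\le1$.

We take $r$ large, and then $m$ large, so that Lemma 5.1 applies to the $F_\mu$, Lemma 5.2 applies to $\Pi$, $r/D\ge3C+1$, and the following statements hold.

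1. We have $\bar g=E\,g(x(w))\ge1-\eta$, and $E[g\,\Pi^j](x(w))\le EM^j$ for even $j$ with $2\le j\le q$.
2. The constant multiplying $\|a\|$ in (5.1) is at most $\eta\,(\bar g/\sup g)^{1/q}$.
3. For all $x$ and $\mu$,
$$g(x)\,\frac{\phi(\Pi(x)-\mu)}{p_M(\Pi(x))}\le F_\mu(\omega x)+\eta .$$

To justify Statement 1, let first $m\to\infty$ and then $r\to\infty$. By the central limit theorem, (5.4) and the Riemann–Lebesgue lemma, $E[g\,\Pi^j]$ tends to $\Pr(|Z|\le R)\,E[M^jI(|M|\le R)]$ for each $j\ge0$. These limits satisfy the required inequalities strictly.

Statement 2 follows from (5.4), because $t\log\omega=o(D)$. Statement 3 also follows from (5.4), because $\phi(\cdot-\mu)/p_M$ is Lipschitz on $[-R-1,R+1]$, uniformly in $\mu$.

This fixes $k=2^{mD}$, independently of $d$.

**A null distribution.** Let $\nu$ be the largest integer with $k2^{\nu D}\le d$, and let $s$ range over the linear maps $\mathbb F_2^m\to\mathbb F_2^\nu$. For each $A\in\mathcal A$, the composition $A'=sA$ takes $2^{\nu\,\mathrm{rank}A}$ values, each equally often. We assign $2^{\nu(D-\mathrm{rank}A)}$ columns to each such *type* $(A,A')$. Thus each $A$ has $2^{\nu D}$ columns.

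Under $P_0$, the following variables are independent:

- standard normal variables $h_1,\dots,h_d$;
- random signs $z(v,v')$, for $v\in\mathbb F_2^m$ and $v'\in\mathbb F_2^\nu$;
- a response $Y\sim N(0,\lambda+\sigma'^2+\theta)$.

A column $j$ of type $(A,A')$ is defined by

$$X_j=h_j+k^{-1/2}f_A\big((z(Ae,A'e))_{e\in\mathbb F_2^D}\big). \tag{5.5}$$

For the leftover columns we put $X_j=h_j$. All distributions below are distributions of $(h,z,Y)$, with $X$ given by (5.5).

An admissible support $S$ is obtained by choosing $s$, and then one column of type $(A,sA)$ for each $A$. If $S$ is uniform, then $s$ is uniform, and each column belongs to $S$ with probability at most $2^{-\nu D}=O(1/d)$. Given $S$, we put

$$w_v=z(v,sv),\quad x=x(w),\quad u=k^{-1/2}(1,\dots,1)^t,\quad H=u^th_S,\quad M=\Pi(x).$$

By Lemma 5.2, $u^tX_S=H+M$.

**The central model.** Let $G_S$ have the density

$$\frac{dG_S}{dP_0}=\frac{g(x)}{\bar g}\cdot\frac{p(H,Y\mid M)}{p_0(H,Y)}. \tag{5.6}$$

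That is, the signs are reweighted by $g/\bar g$, and then $(H,Y)$ is drawn from the template given $M=\Pi(x)$. The other coordinates of $h$ remain independent standard normal. Hence $Y=u^tX_S+\sigma'\xi$, with $\xi$ standard normal and independent of $X$.

Let $\Sigma=I-(1-\lambda)uu^t$. Given $z$ and $h_{S^c}$, the noise variables are fixed, and $X_S$ is normal with precision matrix

$$I+(v_0^{-1}-1)uu^t\preceq V_1\Sigma^{-1},$$

by (5.2). The conditional expectation, given $X$, of the corresponding normal score satisfies A3 with constant $V_1$. Also, $\mathrm{Cov}(X)\succeq v_0I$. After multiplication by $\rho$, Condition A3 holds with $V_2\le V$. The smallest eigenvalue of the covariance matrix is then at least $\rho^2v_0\ge\lambda/V_2\ge1/(1+\kappa)$.

To bound the moments, write $a=a_1u+a'$ with $a'\perp u$. Then

$$a^tX_S=\big\{a_1(H+M)+a'^th_S\big\}+k^{-1/2}\sum_Aa'_Af_A .$$

The expression in braces is a multiple of $M$ plus an independent centred normal variable. If $M$ had its template distribution, this expression would be $N(0,a^t\Sigma a)$. By Statement 1 and the binomial formula, its even moments up to order $q$ are at most $(1-\eta)^{-1}$ times those normal moments. By Statement 2, the last sum has $L^q(G_S)$ norm at most $\eta\|a'\|\le\eta(a^t\Sigma a)^{1/2}$.

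Minkowski's inequality and the choice of $\eta$ now give the moment bounds in (a), after multiplication by $\rho$. The case $j=2$ is Condition A2. This proves Part (a).

**The contaminated distribution.** With $\mu=\mu(H,Y)$, define

$$\Lambda_S=\frac{\tilde F_\mu(w)-\bar F_\mu+1+2\eta}{1+2\eta}.$$

By Lemma 5.1, $\Lambda_S\ge\{F_\mu(\omega x)+\eta\}/(1+2\eta)>0$, and its mean over $z$ is 1. So it is the density of a distribution $P_S$ with respect to $P_0$. Also, $|\Lambda_S-1|\le B$ for a constant $B$ independent of $d$.

Bayes' formula gives $p(H,Y\mid M)=p(H,Y)\,\phi(M-\mu)/p_M(M)$. Using (5.3), (5.6) and Statements 1 and 3, we have

$$\frac{dG_S}{dP_0}\le\frac{(1+\varepsilon/10)(1+2\eta)}{1-\eta}\,\Lambda_S\le\frac{\Lambda_S}{1-\varepsilon}.$$

Hence $P_S=(1-\varepsilon)G_S+\varepsilon Q_S$ for some distribution $Q_S$.

**The queries.** By Lemma 5.1,

$$\Lambda_S-1=\sum_{T:\ \mathrm{rank}\,T\ge r}c_T(H,Y)\prod_{v\in T}z(v,sv).$$

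Let $S$ and $S'$ have the maps $s$ and $s'$. Their expansions share a monomial in $z$ only if $s$ and $s'$ agree on $r$ linearly independent vectors. Otherwise $\Lambda_S-1$ and $\Lambda_{S'}-1$ are orthogonal in $L^2(P_0)$. For a fixed $S$, the proportion of exceptional $S'$ is at most

$$\delta_d=2^{mr}2^{-\nu r}=O(d^{-r/D})=O(d^{-3C-1}).$$

Fix a query $f$. Let $\alpha$ be the proportion of supports with $|E_{P_S}f-E_{P_0}f|>d^{-C}$. Let $e_S$ be the sign of this difference for these supports, and $e_S=0$ for the others. By the Cauchy–Schwarz inequality,

$$\alpha^2d^{-2C}\le E_{P_0}\big[\mathrm{ave}_S\ e_S(\Lambda_S-1)\big]^2\le B^2\alpha\,\delta_d .$$

Thus $\alpha=O(d^{-C-1})$.

Now fix the internal randomness of the procedure, and answer each query $f$ by $E_{P_0}f$. This determines at most $d^C$ queries and one output. The answers are valid under $P_S$ for all but a proportion $O(1/d)$ of the supports. For the remaining supports we use any valid answers. A fixed output of size $o(d)$ meets only a proportion $o(1)$ of the supports. Averaging over the internal randomness proves Part (b). ■

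### 5.3 Proof of Theorem 3.1

Let $\varepsilon\in(0,1/2)$ satisfy $\varepsilon\ge64\Delta$, and let $C,C'\ge1$ be given. We apply Theorem 5.1 with $\sigma<1/C'$. For some support, the procedure returns $\hat\beta_S=0$ with probability tending to 1. Its error is then $1>C'\sigma$. So $\varepsilon$ is not tolerable. This proves the first claim and the upper bound.

Now let $\Delta>0$ and $\varepsilon=c\Delta/\{\kappa\log(e\kappa/\Delta)\}$. For a small absolute constant $c$ we have $\bar\varepsilon\le c_0$. By Theorem 4.1, this level is tolerable with $C=3$. ■

## 6 Conclusion

We considered sparse linear models with normal errors under Huber contamination, with no moment conditions on the noise variables. In this setting, query procedures whose cost is a fixed power of $d$ can tolerate a fraction of outliers independent of $k$ if and only if $\kappa(V-1)<1$. Below the threshold, inner products between pairs of Winsorized linear combinations are enough for sequencing. For fixed $\kappa$, the scalable breakdown point vanishes linearly at the threshold, up to a logarithmic factor.

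**Limitations.** The constants in Theorem 4.1 grow very quickly with $k$, so the procedure is not proposed for routine use. We do not know whether polynomial dependence on $k$ is possible, and we do not claim that the error rate is optimal. Theorem 5.1 concerns statistical query procedures only. It is a worst-case statement over $\mathcal G$, and its designs are not jointly normal.

## 7 Appendix

We use the following hypercontractive inequality (O'Donnell 2014, Chapters 9 and 11). If $f$ is a polynomial of degree at most $j$ in independent random signs, or in a standard normal variable, then

$$\|f\|_q\le(q-1)^{j/2}\|f\|_2,\qquad q\ge2. \tag{7.1}$$

We also use the Krawtchouk polynomials

$$\mathrm{Kr}_l(x(w))=K^{-l/2}\sum_{v_1,\dots,v_l\ \text{distinct}}w_{v_1}\cdots w_{v_l}.$$

They are orthogonal, with squared norms $l!\prod_{i<l}(1-i/K)$. They satisfy

$$\mathrm{Kr}_{l+1}=x\,\mathrm{Kr}_l-l\{1-(l-1)/K\}\,\mathrm{Kr}_{l-1}.$$

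Hence their coefficients converge to those of the Hermite polynomials as $K\to\infty$.

### 7.1 Proof of Lemma 5.1

We start with a duality argument, similar to those of Austrin and Håstad (2011). By (7.1) with $q=4$ and Hölder's inequality, polynomials of degree at most $j$ satisfy $\|\cdot\|_2\le3^j\|\cdot\|_1$. Let $\mathcal V$ be a space of such polynomials, and suppose that the projection of a function $f$ on $\mathcal V$ has norm $\alpha$. The inner product with $f$ is then a functional on $\mathcal V$ whose norm with respect to $L^1$ is at most $3^j\alpha$. By the Hahn–Banach theorem, there is a function $e$ such that

$$\|e\|_\infty\le3^j\alpha,\qquad f-e\perp\mathcal V. \tag{7.2}$$

First let $f(x)$ be $\cos(j\omega x)$ or $\sin(j\omega x)$, for a fixed integer $j\ge1$. Under the standard normal distribution, the squared moduli of the normalized Hermite coefficients of $e^{ij\omega x}$ are the Poisson probabilities with mean $j^2\omega^2\ge9r$. A Poisson variable with this mean is less than $r$ with probability at most $2^re^{-9r/2}$.

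We apply (7.2) to the polynomials of degree less than $r$. It gives a function $e_1$ with

$$\|e_1\|_\infty\le3^r2^{r/2}e^{-9r/4}\le2^{-r}.$$

We replace $e_1$ by a continuous function with the same bound, sufficiently close to it in $L^2$. The projection of $f_1=f-e_1$ on the polynomials of degree less than $r$ then has norm less than $\alpha_r=2^{-r}3^{-2^r}$.

Now consider the symmetric function $f_1(x(w))$, and its coefficients on the monomials $w^T$ of rank less than $r$. All these sets have $|T|\le2^{r-1}$. We let $m\to\infty$, and distinguish two ranges of sizes.

- For $|T|<r$, the sum of the squared coefficients converges to the corresponding Hermite sum, which is less than $\alpha_r^2$. This follows from the convergence of the Krawtchouk polynomials, the central limit theorem and the uniform boundedness of each moment of $x(w)$.
- For each size between $r$ and $2^{r-1}$, the coefficients are all equal, and their squares sum to at most $\|f_1\|_\infty^2$. The proportion of sets of that size with rank less than $r$ tends to zero. So their contribution tends to zero.

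Hence, for large $m$, the projection on these monomials has norm less than $\alpha_r$. A second application of (7.2) gives $e_2(w)$ with $|e_2|\le2^{-r}$. The function $\tilde f=f_1(x(w))-e_2(w)$ is within $2^{1-r}$ of $f(x(w))$. It is orthogonal to every $w^T$ of rank less than $r$, including the constant.

Finally, choose $n_0$ such that the Fejér mean of order $n_0$ of each $F$ in the family is uniformly within $\eta/2$ of $F$. Its constant term is $\bar F$, and its other coefficients are at most $2\sup|F|$ in absolute value. We obtain $\tilde F$ by replacing each of its sines and cosines by the corresponding $\tilde f$. The additional error is at most $8n_02^{-r}\sup|F|$, which is less than $\eta/2$ for large $r$. ■

### 7.2 Proof of Lemma 5.2

Write $\Pi=\sum_{l\le t}c_l\mathrm{Kr}_l$. By the assumption on $m$,

$$\sum_lc_l^2\,l!\le2\,\|\Pi(x(w))\|_2^2 .$$

For a function $\gamma$ on $(\mathbb F_2^m)^l$, define

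$$(U_l\gamma)(A)=\mathrm{ave}_{\mathbf e}\ \gamma(Ae_1,\dots,Ae_l),$$

where $\mathbf e=(e_1,\dots,e_l)$ ranges over the linearly independent $l$-tuples in $\mathbb F_2^D$. Let $\gamma_l(v_1,\dots,v_l)$ equal $w_{v_1}\cdots w_{v_l}$ if the $v_i$ are distinct, and $0$ otherwise. We put

$$f_A=\sum_{l\le t}c_lK^{l/2}(U_l\gamma_l)(A).$$

For uniform $A$, the tuple $A\mathbf e$ is uniform on $(\mathbb F_2^m)^l$. Therefore, the average of the $f_A$ is $\Pi(x(w))$.

Below, inner products and $L^2$ norms on $\mathcal A$ and $(\mathbb F_2^m)^l$ refer to the uniform distributions. Two random tuples $\mathbf e,\mathbf e'$ are jointly linearly dependent with probability at most

$$\sum_{i=1}^l\frac{2^{l+i-1}}{2^D-2^{i-1}}\le2^{2t+1-D}.$$

When they are jointly independent, $A\mathbf e$ and $A\mathbf e'$ are independent random tuples. Hence $\|U_l\gamma\|_2^2\le2^{2t+1-D}\|\gamma\|_2^2$ for every $\gamma$ with mean zero.

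Let $\alpha(A)=\sqrt k\,a_A$, which has mean zero and $L^2$ norm $\|a\|$. Let $\alpha_l=U_l^*\alpha$, where $U_l^*$ is the adjoint. Since $U_l1=1$, the function $\alpha_l$ has mean zero. From $\|\alpha_l\|_2^2=\langle\alpha,U_l\alpha_l\rangle$ we obtain $\|\alpha_l\|_2^2\le2^{2t+1-D}\|a\|^2$. Moreover,

$$k^{-1/2}\sum_Aa_Af_A=\sum_{l\le t}c_lK^{-l/2}\sum_{v_1,\dots,v_l\ \text{distinct}}\alpha_l(v_1,\dots,v_l)\,w_{v_1}\cdots w_{v_l}.$$

Each monomial of degree $l$ arises from $l!$ orderings. So the second moment of this polynomial in $w$ is at most

$$\sum_lc_l^2\,l!\,\|\alpha_l\|_2^2\le2^{2t+2-D}\,\|\Pi(x(w))\|_2^2\,\|a\|^2 .$$

Inequality (7.1) now gives (5.1). ■
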